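# An Elementary Convergence Proof for Optimal $L_2$–norm Empirical Importance Weights on a Bounded Domain

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short proof of the convergence theorem of Amaral, Allaire and Willcox. Independent samples from a proposal distribution of bounded support are weighted so that their empirical distribution function is closest, in the $L_2$–norm on a box containing the support, to a target distribution function. The theorem states that the $L_1$ error tends to zero almost surely if the target is absolutely continuous with respect to the proposal. We prove it by cutting the box into finitely many cells and placing the target mass of each cell on one sample inside it. The proof uses no Radon-Nikodym derivative, law of large numbers, dominated convergence theorem, or nearest-neighbor theory. Under the same assumptions, it shows that the convergence is uniform over all targets. Two short corollaries cover empirical targets and almost everywhere convergence in the box.

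**Keywords** change of measure · importance weight · empirical distribution function · post-stratification · consistency

## 1 Introduction

Suppose that statistics of a *target distribution* $\nu$ are wanted, but the only samples at hand come from an unknown *proposal distribution* $\mu$. Amaral et al. (2017) attach non-negative weights to the samples by solving a quadratic program, which fits the weighted empirical distribution function to that of the target in the $L_2$–norm. Their main result, Theorem 1 of that paper, says that the fit converges in the $L_1$–norm when $\mu$ has bounded support and $\nu$ is absolutely continuous with respect to $\mu$.

This note gives a simpler proof of that theorem. Optimal weights fit at least as well as any feasible weights, so the work lies in finding feasible *comparison weights* whose error can be controlled. We first review two existing choices.

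The first choice is the normalized Radon-Nikodym derivative $\mathrm d\nu/\mathrm d\mu$ at the samples. Amaral et al. (2017) control these weights with the strong law of large numbers and the dominated convergence theorem. Huling and Mak (2024) adapt that argument to the energy distance. Liu and Lee (2017) use the same comparison weights, and refinements of them, to obtain rates for a Stein discrepancy under further assumptions.

The second choice gives each sample the target mass of the points nearest to it (Loog 2012). Reygner and Touboul (2020) show that these weights are optimal for Wasserstein distances. They prove convergence in expectation under support and integrability conditions, without absolute continuity. Their proof combines the convergence of nearest-neighbor distances, which goes back to Cover and Hart (1967), with dominated convergence.

Our approach fixes a grid before any sample is drawn. Once each cell of positive proposal mass contains a sample, the target mass of every cell can be matched exactly, and the error is bounded by a finite sum. The only probabilistic fact needed is that an event of positive probability eventually occurs in independent trials.

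The closest earlier argument is that of Reygner and Touboul (2020), who also move target mass to a nearby sample. Matching cell masses is a classical device. It is the idea of post-stratification (Holt and Smith 1979), and of the usual proof that finitely supported measures are weakly dense (Parthasarathy 1967, Chapter II). The passage from comparison weights to optimal weights, Equation (6) below, follows Amaral et al. (2017). The contribution here is the observation that the cell construction and one volume estimate replace all the rest of their proof.

Section 2 fixes notation and states the optimization problem. Section 3 proves the theorem and its corollaries. Section 4 compares the proof with the earlier arguments, and Section 5 concludes.

## 2 Problem Statement

This section recalls the setting of Amaral et al. (2017), mostly in their notation.

Let $\mu$ and $\nu$ be Borel probability measures on $\mathbb R^d$. We assume that $\mu$ has bounded support, which that paper calls finite support, and that $\nu\ll\mu$, meaning that $\mu(B)=0$ implies $\nu(B)=0$. As in their Section 3.1, coordinates are translated and rescaled so that the support lies in $Q=[0,1]^d$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure on $Q$. Neither $\mu$ nor $\nu$ needs to have a density.

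Write $\mathbf y\le\mathbf t$ if $y_j\le t_j$ for all $j$, and let $F_\nu(\mathbf t)=\nu\{\mathbf y:\mathbf y\le \mathbf t\}$. Given independent samples $\mathbf x^1,\mathbf x^2,\ldots$ from $\mu$ and weights $\mathbf w\in\mathbb R^n$, put

$$
F^n_{\mu;\mathbf w}(\mathbf t)=\frac1n\sum_{i=1}^n w_i\,\mathbb I(\mathbf x^i\le \mathbf t), \tag{1}
$$

where $\mathbb I$ is the indicator function. The optimal empirical importance weights $\hat{\mathbf w}$ solve

$$
\min_{\mathbf w}\ \tfrac12\big\|F^n_{\mu;\mathbf w}-F_\nu\big\|_2^2
\qquad\text{s.t.}\qquad w_1,\ldots,w_n\ge0,\quad \sum_{i=1}^n w_i=n. \tag{2}
$$

Up to an additive constant in the objective, this is the quadratic program (16) of Amaral et al. (2017). A solution exists because the objective is continuous and the feasible set is compact and non-empty. Below, $\hat{\mathbf w}$ denotes any solution, and its dependence on $n$, $\nu$ and the samples is suppressed.

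## 3 Convergence

We first prove the theorem, and then derive the corollaries for empirical targets and for pointwise convergence.

**Theorem 1** *Let $\mathbf x^1,\mathbf x^2,\ldots$ be independent samples from a probability measure $\mu$ on $Q$. With probability one, for every probability measure $\nu\ll\mu$, every choice of solutions $\hat{\mathbf w}$ of (2), and every measurable $A\subseteq Q$,*

$$
\lim_{n\to\infty}\int_A\big|F^n_{\mu;\hat{\mathbf w}}(\mathbf t)-F_\nu(\mathbf t)\big|\,\mathrm d\mathbf t=0. \tag{3}
$$

*The convergence is uniform in $\nu$, $\hat{\mathbf w}$ and $A$.*

*Proof* Fix an integer $k\ge1$. Partition $[0,1]$ into $k$ intervals of length $1/k$, and $Q$ into the resulting $k^d$ cells $C=I_1\times\cdots\times I_d$. A cell with $\mu(C)>0$ is missed by all the samples with probability $\lim_n(1-\mu(C))^n=0$. So, almost surely, there is a finite $N_k$ such that each such cell contains one of the first $N_k$ samples. Choose one and call it $\mathbf x_C$.

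For $n\ge N_k$, give $\mathbf x_C$ the weight $n\nu(C)$, and give all other samples the weight zero. Cells with $\mu(C)=0$ have $\nu(C)=0$, so these weights $\bar{\mathbf w}$ are feasible and

$$
F^n_{\mu;\bar{\mathbf w}}(\mathbf t)-F_\nu(\mathbf t)
=\sum_{C:\,\mu(C)>0}\ \int_C\big[\mathbb I(\mathbf x_C\le\mathbf t)-\mathbb I(\mathbf y\le \mathbf t)\big]\,\mathrm d\nu(\mathbf y). \tag{4}
$$

The term for $C$ is at most $\nu(C)$ in absolute value. It vanishes unless $t_j\in I_j$ for some $j$, since otherwise each $I_j$ lies on one side of $t_j$ and $\mathbb I(\mathbf y\le\mathbf t)$ is constant on $C$. The term is therefore zero outside $d$ slabs of volume $1/k$ each, and

$$
\big\|F^n_{\mu;\bar{\mathbf w}}-F_\nu\big\|_1\le\sum_C\nu(C)\,\frac dk=\frac dk. \tag{5}
$$

The Cauchy-Schwarz inequality, the optimality of $\hat{\mathbf w}$, and the bound $|F^n_{\mu;\bar{\mathbf w}}-F_\nu|\le1$ give, in turn,

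$$
\big\|F^n_{\mu;\hat{\mathbf w}}-F_\nu\big\|_1^2
\le\big\|F^n_{\mu;\hat{\mathbf w}}-F_\nu\big\|_2^2
\le\big\|F^n_{\mu;\bar{\mathbf w}}-F_\nu\big\|_2^2
\le\big\|F^n_{\mu;\bar{\mathbf w}}-F_\nu\big\|_1 . \tag{6}
$$

Hence the integral in (3) is at most $\sqrt{d/k}$ for all $n\ge N_k$. The countably many $N_k$ are almost surely all finite, and they do not depend on $\nu$, $\hat{\mathbf w}$ or $A$. □

Theorem 1 of Amaral et al. (2017) is the case of a single target and $A=\{\mathbf t: f_\mu(\mathbf t)>0\}$, where $f_\mu$ is the proposal density. If the objective in (2) is integrated over $A$ instead of $Q$, as in their Equation (20), then (3) still holds: take all the norms in (6) over $A$, whose volume is at most one.

Suppose next that the target is known only through samples $\mathbf y^1,\ldots,\mathbf y^m$, with empirical distribution function $F^m_\nu$. The following statement contains Corollary 1 of Amaral et al. (2017), and does not need $m$ to grow.

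**Corollary 1** *Let $\mu$ and $\mathbf x^1,\mathbf x^2,\ldots$ be as in Theorem 1, and let $\mathbf y^1,\mathbf y^2,\ldots$ be samples from a probability measure $\nu\ll\mu$. For each $n$ and $m$, let $\hat{\mathbf w}$ solve (2) with $F_\nu^m$ in place of $F_\nu$. Then, with probability one,*

$$
\lim_{n\to\infty}\ \sup_{m\ge1}\ \big\|F^n_{\mu;\hat{\mathbf w}}-F^m_\nu\big\|_1=0. \tag{7}
$$

*Proof* Equations (4)–(6) hold for any target probability measure on $Q$ that gives no mass to the cells with $\mu(C)=0$. The union of these cells over all $k$ is $\nu$-null, so almost surely every $\mathbf y^j$ lies in $Q$ and outside this union. The bound $\sqrt{d/k}$ for $n\ge N_k$ then applies to the empirical measure of $\mathbf y^1,\ldots,\mathbf y^m$, for every $m$. □

Amaral et al. (2017) obtain almost everywhere convergence for $d=1$ from an explicit formula for the weights, and leave the general case to future work. On $Q$, it follows from Theorem 1 by a standard monotonicity argument.

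**Corollary 2** *Under the assumptions of Theorem 1, with probability one, $F^n_{\mu;\hat{\mathbf w}}(\mathbf t)\to F_\nu(\mathbf t)$ at every continuity point $\mathbf t\in(0,1)^d$ of $F_\nu$. In particular, this holds for Lebesgue-almost every $\mathbf t\in Q$.*

*Proof* Work on the event of Theorem 1, where $\varepsilon_n=\|F^n_{\mu;\hat{\mathbf w}}-F_\nu\|_1\to0$. Let $\mathbf 1=(1,\ldots,1)$, and take $\delta>0$ with $\mathbf t\pm\delta\mathbf 1\in Q$. Both distribution functions are non-decreasing in each coordinate. Averaging them over the cubes $[\mathbf t-\delta\mathbf 1,\mathbf t]$ and $[\mathbf t,\mathbf t+\delta\mathbf 1]$ gives

$$
F_\nu(\mathbf t-\delta\mathbf 1)-\delta^{-d}\varepsilon_n
\le F^n_{\mu;\hat{\mathbf w}}(\mathbf t)
\le F_\nu(\mathbf t+\delta\mathbf 1)+\delta^{-d}\varepsilon_n. \tag{8}
$$

Letting $n\to\infty$ and then $\delta\to0$ proves the first claim. For the second, note that

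$$
|F_\nu(\mathbf s)-F_\nu(\mathbf t)|\le\sum_{j=1}^d\nu\{\mathbf y:|y_j-t_j|\le|s_j-t_j|\}. \tag{9}
$$

Thus $F_\nu$ is continuous at $\mathbf t$ unless some $t_j$ is an atom of the $j$th marginal of $\nu$. Such points lie on countably many hyperplanes, and these, together with the boundary of $Q$, have volume zero. □

## 4 Comparison with Previous Arguments

This section identifies the steps that have been removed. With any of the three choices of comparison weights, the proof ends with (6). The difference lies in showing that the right-hand side of (6) is small.

1. **Radon-Nikodym weights.** The original proof takes the derivative $\mathrm d\nu/\mathrm d\mu$ and divides it by its sample mean to obtain feasible weights. It applies the strong law of large numbers to the numerator and the denominator, whose summands are in general only integrable. The exceptional null set depends on $\mathbf t$, so a Fubini or monotonicity argument, left implicit there, is needed to remove that dependence. Dominated convergence then gives the $L_1$ limit.

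2. **Nearest-neighbor weights.** Reygner and Touboul (2020, Theorem 3.3) treat a different objective, but their argument can be adapted to (3). It defines a nearest-neighbor map, invokes the almost sure convergence of nearest-neighbor distances on the support of $\mu$, and applies dominated convergence. To reach (3), one must also pass from expectation to almost sure convergence, and from transport cost to distribution functions. The nearest-neighbor lemma alone already uses the hitting argument that opens our proof, with balls in place of cells.

3. **Cell weights.** These are feasible without normalization, and their error is the finite sum (4), bounded term by term. No pointwise limit is established, and no limit is exchanged with an integral. Since the grid does not depend on the target, uniformity in $\nu$ and Corollary 1 require no further estimate.

## 5 Conclusion

For a proposal of bounded support and a target absolutely continuous with respect to it, the optimally weighted empirical distribution function converges for an elementary reason. As soon as the samples meet every cell of positive proposal mass in a grid of mesh $1/k$, the $L_1$ error on the unit cube is at most $\sqrt{d/k}$, whatever the target.

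The argument is not designed to give sharp rates, since as many as $k^d$ cells must be visited. Rates for related problems, under additional assumptions, are given by Liu and Lee (2017) and, for samples drawn from the target itself, by Hayakawa (2026).
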